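# Exceptional levels for the closed cone constraint qualification in quasiconvex programming with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a lower semicontinuous quasiconvex function with bounded level sets on a Banach space $X$. We study the set of levels $\alpha$ at which $f(x)\le\alpha$ satisfies the Slater condition but not the Q-CCCQ. First, we show that if $X$ is nonreflexive and has a biorthogonal system of cardinality $\kappa$, then every set of at most $\kappa$ positive numbers is the set of such levels for some Lipschitz $f$. Next, we consider the assertion that these sets are all countable if and only if $X$ is reflexive or $X^*$ is separable. We prove it in ZFC for weakly compactly generated spaces, and under Martin's Maximum for all Banach spaces. Under Jensen's principle $\diamondsuit$, we construct a counterexample.

*Keywords:* quasiconvex programming, constraint qualification, Slater condition, biorthogonal system

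## 1. Introduction

In mathematical programming, a constraint qualification that fails can often be restored by slightly changing the right-hand side. Spingarn and Rockafellar [10] proved results of this kind for smooth problems by means of Sard's theorem. Bolte, Hochart and Pauwels [2] showed that semi-algebraic inequalities satisfy the Mangasarian–Fromovitz condition for all but finitely many diagonal perturbations. For a convex inequality $f(x)\le\alpha$ the matter is simpler, since the Slater condition is a constraint qualification and holds for every $\alpha>\inf f$.

In quasiconvex programming, Suzuki and Kuroiwa [12] introduced the closed cone constraint qualification (the Q-CCCQ) and proved that it is necessary and sufficient for a Lagrange-type duality theorem. In [13], they characterized it for the largest generator of the constraint function and verified it for compact feasible sets in $\mathbb R^n$. They also gave an inequality which satisfies the Slater condition and violates the Q-CCCQ.

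However, that example concerns one right-hand side, and its feasible set is unbounded. We therefore ask how often the same failure can occur for a single function with bounded level sets. Call $\alpha$ an *exceptional level* of $f$ if $f(x)\le\alpha$ satisfies the Slater condition but not the Q-CCCQ. For lower semicontinuous (lsc) quasiconvex functions with bounded level sets on a Banach space $X$, we obtain two main results.

The first is that the exceptional levels can be prescribed exactly, provided that $X$ is nonreflexive and has a large enough biorthogonal system. On $\ell_\infty$ or $L^\infty[0,1]$, for instance, every subset of $(0,\infty)$ is the set of exceptional levels of a Lipschitz function.

The second concerns the equivalence

$$\text{every such } f \text{ has countably many exceptional levels}\iff X \text{ is reflexive or } X^* \text{ is separable.}$$

It holds for all weakly compactly generated spaces, and in particular for all separable spaces. Its validity for all Banach spaces is independent of ZFC, provided that Martin's Maximum is consistent. The positive half uses a theorem of Todorcevic [14]. The negative half adapts Ostaszewski's method of constructing topologies [8]. It is related to the spaces without uncountable biorthogonal systems due to Kunen (see [7]) and Shelah [9].

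Section 2 contains notation and the known results that we use. In Section 3, we estimate the size of the set of exceptional levels. In Section 4, we construct functions with prescribed exceptional levels. Section 5 treats the equivalence above.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. We write $\operatorname{dens}X$ for the least cardinality of a norm dense subset, and $\mathfrak c$ for the cardinality of $\mathbb R$. Finite sets count as countable. The support function of $A\subset X$ is $\sigma_A(v)=\sup_{x\in A}\langle v,x\rangle$.

A *biorthogonal system* is a family $\{(x_\gamma,v_\gamma)\}\subset X\times X^*$ with $\langle v_\gamma,x_\gamma\rangle=1$ and $\langle v_\gamma,x_{\gamma'}\rangle=0$ for $\gamma\ne\gamma'$. The space $X$ is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. It is *Asplund* if all its separable subspaces have separable duals. Asplund spaces satisfy $\operatorname{dens}X^*=\operatorname{dens}X$. For this background, see [4].

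Let $Q$ be the set of lsc non-decreasing functions $k:\mathbb R\to\overline{\mathbb R}$, and put $k^{-1}(0)=\sup\{t\mid k(t)\le0\}$. A *generator* of an lsc quasiconvex function $g:X\to\overline{\mathbb R}$ is a set $G\subset Q\times X^*$ with $g=\sup_{(k,w)\in G}k\circ w$.

**Definition 1.** [12, 13] *A feasible inequality $g(x)\le0$ satisfies the Q-CCCQ with respect to a generator $G$ if*

$$\operatorname{cone}\operatorname{co}\bigcup_{(k,w)\in G}\{(w,\delta)\in X^*\times\mathbb R\mid k^{-1}(0)\le\delta\}+\{0\}\times[0,\infty)$$

*is $w^*$-closed.*

As in [13, Section 3], we always use the largest generator $\{(k,w)\mid k\circ w\le g\}$. The Q-CCCQ then has the following description.

**Theorem 1.** [13, Theorem 3] *Let $g$ be lsc and quasiconvex, and let $A=\{x\mid g(x)\le0\}$ be nonempty. Then $g(x)\le0$ satisfies the Q-CCCQ if and only if $\inf\{g(x)\mid\langle v,x\rangle\ge t\}>0$ whenever $v\in X^*\setminus\{0\}$ and $t>\sigma_A(v)$.*

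We work with two classes of functions. The class $Q_B(X)$ consists of the lsc quasiconvex functions $f:X\to\overline{\mathbb R}$ whose level sets

$$A_\alpha=\{x\in X\mid f(x)\le\alpha\},\qquad\alpha\in\mathbb R,$$

are bounded. Its subclass $Q_L(X)$ consists of the Lipschitz quasiconvex functions with $f(0)=0$ and $f\ge c\|\cdot\|$ for some $c>0$.

**Definition 2.** *The set of exceptional levels of $f\in Q_B(X)$ is*

$$E(f)=\{\alpha\in\mathbb R\mid\alpha>\inf f,\ \text{and } f(x)-\alpha\le0\text{ does not satisfy the Q-CCCQ}\}.$$

We need four results from Banach space theory. For Martin's Maximum, $\diamondsuit$ and the $\Delta$-system lemma, we refer to [6].

**Theorem 2.**

(i) (James [5]) *$X$ is nonreflexive if and only if there are $y_n\in B_X$ and $g_n\in B_{X^*}$, $n\in\mathbb N$, such that*

$$\langle g_m,y_n\rangle=\tfrac12\quad(m\le n),\qquad\langle g_m,y_n\rangle=0\quad(m>n).\tag{1}$$

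(ii) (Stegall [11]) *Let $Y$ be a separable Banach space with nonseparable dual. Then there are a set $\Delta\subset B_{Y^*}$, $w^*$-homeomorphic to the Cantor set, a base $\mathcal U$ of $\Delta$, and vectors $z_U\in2B_Y$ for $U\in\mathcal U$, such that $\langle p,z_U\rangle\ge\frac34$ for $p\in U$ and $\langle p,z_U\rangle\le\frac14$ for $p\in\Delta\setminus U$.*

(iii) (Amir and Lindenstrauss [1]; see [4]) *Every WCG space is the closed span of the vectors of a biorthogonal system.*

(iv) (Todorcevic [14]) *Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system.*

## 3. Estimates for the set of exceptional levels

We begin with an example in which the exceptional levels fill an interval, although the function is Lipschitz and has bounded level sets.

**Example 1.** Let $X=C[0,1]$ and

$$f(x)=\max\Big\{\tfrac12\|x\|,\ \sup_{t\in[0,1]}\min\{t,x(t)\}\Big\}.$$

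Then $f\in Q_L(X)$, and $A_\alpha=\{x\mid\|x\|\le2\alpha,\ x(t)\le\alpha\text{ for all }t>\alpha\}$. Let $0<\alpha<1$. The maximum of $x(\alpha)$ over $A_\alpha$ is $\alpha$, while its maximum over $A_\beta$ is $2\beta$ for each $\beta>\alpha$. By Theorem 1, $(0,1)\subset E(f)$.

It is convenient to describe such jumps by the support functions of the level sets, a device which goes back to Crouzeix [3]. For $f\in Q_B(X)$ and $\alpha>\inf f$, put

$$\sigma_\alpha=\sigma_{A_\alpha},\qquad\sigma_\alpha^+=\inf_{\beta>\alpha}\sigma_\beta.$$

Both functions are Lipschitz on $X^*$, because $A_{\alpha+1}$ is bounded. Also, $\sigma_\alpha$ is $w^*$-lsc and $\sigma_\alpha\le\sigma_\alpha^+$.

**Lemma 1.** *Let $f\in Q_B(X)$ and $\alpha>\inf f$. Then $\alpha\in E(f)$ if and only if $\sigma_\alpha(v)<\sigma_\alpha^+(v)$ for some $v\in X^*$.*

PROOF. The inequality $\inf\{f(x)\mid\langle v,x\rangle\ge t\}>\alpha$ means that $A_\beta\subset\{x\mid\langle v,x\rangle<t\}$ for some $\beta>\alpha$. It holds for all $t>\sigma_\alpha(v)$ exactly when $\sigma_\alpha^+(v)\le\sigma_\alpha(v)$. Now apply Theorem 1 to $f-\alpha$. ∎

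Thus, at an exceptional level, the optimal value of some linear objective jumps under arbitrarily small relaxations of the constraint.

The next theorem gives upper estimates. Part (i) is the usual weak compactness argument, and part (iii) follows the classical pattern of perfect set theorems.

**Theorem 3.** *Let $f\in Q_B(X)$.*

(i) *If $X$ is reflexive, then $E(f)=\emptyset$.*

(ii) *$|E(f)|\le\operatorname{dens}X^*$.*

(iii) *If $|E(f)|>\operatorname{dens}X$, then $E(f)$ contains a Cantor set.*

PROOF. (i) Let $\alpha>\inf f$ and $v\in X^*$. Choose $x_n\in A_{\alpha+1/n}$ with $\langle v,x_n\rangle>\sigma_\alpha^+(v)-1/n$. This bounded sequence has a weak cluster point $x$. Since the level sets are weakly closed, $x\in A_\alpha$. Hence $\sigma_\alpha(v)\ge\langle v,x\rangle\ge\sigma_\alpha^+(v)$.

(ii) By continuity, the functional in Lemma 1 can be taken from a fixed dense subset of $X^*$. For each $v$, the monotone function $\alpha\mapsto\sigma_\alpha(v)$ has countably many jumps.

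(iii) Put $\kappa=\operatorname{dens}X$, so that $\kappa<\mathfrak c$. There are rationals $c<d$, a set $E_0\subset E(f)$ with $|E_0|>\kappa$, and $v_\alpha\in B_{X^*}$ such that

$$\sigma_\alpha(v_\alpha)<c<d<\sigma_\alpha^+(v_\alpha)\qquad(\alpha\in E_0).$$

The space $\mathbb R\times(B_{X^*},w^*)$ has a base of cardinality at most $\kappa$. From $\{(\alpha,v_\alpha)\mid\alpha\in E_0\}$, remove every basic open set which contains at most $\kappa$ of these pairs. This removes at most $\kappa$ pairs, and the remaining set $H$ is nonempty and has no isolated points.

For each finite binary word $t$, we choose an interval $I_t=[p_t,q_t]\subset(\inf f,\infty)$ of length at most $2^{-|t|}$, a point $z_t\in A_{q_t}$, and a nonempty relatively open set $H_t\subset H$ with

$$H_t\subset(p_t,q_t)\times\{v\mid\langle v,z_t\rangle>d\}.$$

Given the objects for $t$, take distinct points $(\alpha_i,v_{\alpha_i})\in H_t$, $i=0,1$. Choose short disjoint intervals $I_{ti}\subset I_t$ with $\alpha_i\in(p_{ti},q_{ti})$. Since $\sigma_{\alpha_i}^+(v_{\alpha_i})>d$, there is $z_{ti}\in A_{q_{ti}}$ with $\langle v_{\alpha_i},z_{ti}\rangle>d$. Let $H_{ti}$ be the intersection of $H_t$ with the corresponding product set. The objects for the empty word are obtained in the same way from one point of $H$.

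The set $P=\bigcap_n\bigcup_{|t|=n}I_t$ is a Cantor set. Let $\alpha\in P$, and let $t_n$ be the word of length $n$ with $\alpha\in I_{t_n}$. Choose $(\beta_n,v_{\beta_n})\in H_{t_n}$ and a $w^*$-cluster point $v$ of $(v_{\beta_n})$. Then $\langle v,z_{t_n}\rangle\ge d$ for all $n$, and $q_{t_n}\to\alpha$. Hence $\sigma_\alpha^+(v)\ge d$. Since $\beta_n\to\alpha$, we also have $\langle v,x\rangle\le c$ whenever $f(x)<\alpha$.

It follows that $\alpha\in E(f)$ unless $A_\alpha\ne\operatorname{cl}\{x\mid f(x)<\alpha\}$. In that case, $\alpha=\inf_Uf$ for some member $U$ of a fixed base of $X$ of cardinality $\kappa$. Therefore $|P\setminus E(f)|\le\kappa<\mathfrak c$. Being homeomorphic to $P\times P$, the set $P$ is a union of $\mathfrak c$ disjoint Cantor sets. One of them is contained in $E(f)$. ∎

## 4. Functions with prescribed exceptional levels

In this section, we give constructions which match the estimates of Theorem 3. First, Stegall's theorem transfers Example 1 to every non-Asplund space.

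**Theorem 4.** *If $X$ is not Asplund, then $E(f)=(0,\infty)$ for some $f\in Q_L(X)$.*

PROOF. Take a closed separable subspace $Y$ with nonseparable dual, and take $\Delta$, $\mathcal U$, $z_U$ from Theorem 2(ii). Let $\varphi:\Delta\to[0,\infty]$ be a continuous surjection. The set $M=\{w\in B_{X^*}\mid w|_Y\in\Delta\}$ is $w^*$-compact. The function $r(w)=\varphi(w|_Y)$ is $w^*$-continuous on $M$, and it is onto $[0,\infty]$ by the Hahn–Banach theorem. Put

$$f(x)=\max\Big\{\tfrac18\|x\|,\ \sup_{w\in M}\min\{r(w),\langle w,x\rangle\}\Big\}.$$

Then $f\in Q_L(X)$, and

$$A_\alpha=\{x\mid\|x\|\le8\alpha,\ \langle w,x\rangle\le\alpha\text{ for all }w\in M\text{ with }r(w)>\alpha\}.$$

Let $\alpha>0$. Choose $w_n\in M$ with $r(w_n)=\alpha+1/n$, and let $v$ be a $w^*$-cluster point of $(w_n)$. Then $r(v)=\alpha$ and $\sigma_\alpha(v)\le\alpha$. For $\beta>\alpha$, choose $U\in\mathcal U$ such that $v|_Y\in U$ and $\varphi<\beta$ on $U$. Then $4\beta z_U\in A_\beta$, so $\sigma_\beta(v)\ge3\beta$. By Lemma 1, $\alpha\in E(f)$. ∎

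For the second construction, we need a biorthogonal system whose functionals vanish on a sequence as in (1).

**Lemma 2.** *Let $X$ be nonreflexive and have a biorthogonal system of cardinality $\kappa$. Then there are $y_n\in B_X$ and $g_n\in B_{X^*}$ satisfying (1), and a biorthogonal system $\{(x_\gamma,v_\gamma)\}$ of cardinality $\kappa$, such that $\langle v_\gamma,y_n\rangle=0$ for all $\gamma$ and $n$.*

PROOF. Take $y_n'$ and $g_n'$ as in Theorem 2(i). If $\kappa$ is countable, put $y_n=y'_{2n}$ and $g_n=g'_{2n}$, and use $\kappa$ of the pairs $(y'_{2j-1},\,2g'_{2j-1}-2g'_{2j})$.

Let $\kappa$ be uncountable, and let $W$ be the closed span of the vectors of the given system. If $W$ is reflexive, then the closed span of $W\cup\{y_n'\mid n\in\mathbb N\}$ is a nonreflexive WCG space of density at least $\kappa$. By Theorem 2(iii), it is the closed span of a biorthogonal system of cardinality at least $\kappa$, whose functionals extend to $X$. So in either case, $X$ has a biorthogonal system of cardinality at least $\kappa$ with nonreflexive closed span.

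Apply Theorem 2(i) in this span, and extend the $g_n$ to $X$ with the same norms. All the $y_n$ lie in the closed span of countably many vectors of the system. Discard these, and keep $\kappa$ of the remaining pairs. ∎

The following is our first main result.

**Theorem 5.** *Let $S\subset(0,\infty)$. If $X$ is nonreflexive and has a biorthogonal system of cardinality $|S|$, then $E(f)=S$ for some $f\in Q_L(X)$.*

PROOF. Take $y_n$, $g_n$ and $\{(x_s,v_s)\mid s\in S\}$ from Lemma 2, rescaled so that $\|x_s\|=1/16$. Let $P$ be the set of pairs $(\lambda,w)$, where $\lambda$ is a finitely supported nonnegative sequence and $w$ is a finite linear combination of the $x_s$, such that

$$\sum_n\lambda_n\le1,\qquad\|w\|\le\tfrac1{16},\qquad\langle v_s,w\rangle\le1\quad(s\in S).$$

This set is convex and contains $0$. For $s\in S$ and $\alpha>0$, define the linear expressions

$$T(\lambda,w)=\sum_n\lambda_ny_n+w,\qquad h_{s,\alpha}(\lambda,w)=2\langle v_s,w\rangle-\sum_{n:\ s+1/n\le\alpha}\lambda_n.$$

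Put

$$P_\alpha=\{p\in P\mid h_{s,\alpha}(p)\le1\text{ for all }s\in S\},\qquad C_\alpha=T(P_\alpha)+\tfrac1{16}B_X,$$

and

$$f(x)=\inf\{\alpha>0\mid x\in\alpha C_\alpha\}.$$

The sets $C_\alpha$ are convex, increase with $\alpha$, and satisfy $\frac1{16}B_X\subset C_\alpha\subset2B_X$. Hence $\alpha C_\alpha+\frac t{16}B_X\subset(\alpha+t)C_{\alpha+t}$ for $t>0$. It follows that $f$ is $16$-Lipschitz, $f(0)=0$, $f\ge\frac12\|\cdot\|$, and

$$\alpha C_\alpha\subset A_\alpha=\bigcap_{\beta>\alpha}\beta C_\beta\qquad(\alpha>0).$$

Thus $f\in Q_L(X)$, and for all $\alpha>0$ and $v\in X^*$,

$$\frac{\sigma_\alpha(v)}\alpha\ge\sigma_{T(P_\alpha)}(v)+\frac{\|v\|}{16},\qquad\frac{\sigma_\alpha^+(v)}\alpha=\inf_{\beta>\alpha}\sigma_{T(P_\beta)}(v)+\frac{\|v\|}{16}.\tag{2}$$

We first prove $E(f)\subset S$. Let $\alpha\in(0,\infty)\setminus S$, $v\in X^*$ and $c<\inf_{\beta>\alpha}\sigma_{T(P_\beta)}(v)$. For each $s\in S$, the numbers $s+1/n$ do not accumulate at $\alpha$. Hence $h_{s,\beta}=h_{s,\alpha}$ for all $\beta>\alpha$ close enough to $\alpha$. Each $w$ has finitely many nonzero coefficients, so we can choose inductively $\beta_j>\alpha$ and $p_j=(\lambda^j,w_j)\in P_{\beta_j}$ such that $\langle v,Tp_j\rangle>c$ and

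$$h_{s,\beta_j}=h_{s,\alpha}\quad\text{whenever }\langle v_s,w_i\rangle\ne0\text{ for some }i<j.$$

Fix $s\in S$, and let $j_s$ be the first index with $\langle v_s,w_j\rangle\ne0$, or $\infty$ if there is none. Then $h_{s,\alpha}(p_j)$ is at most $0$ for $j<j_s$, at most $2$ for $j=j_s$, and at most $1$ for $j>j_s$. Consequently $\sum_{j=1}^Nh_{s,\alpha}(p_j)\le N+1$ for all $s$ and $N$, and so

$$\frac1{N+1}\sum_{j=1}^Np_j\in P_\alpha.$$

Letting $N\to\infty$, we obtain $\sigma_{T(P_\alpha)}(v)\ge c$. Since $c$ was arbitrary, (2) gives $\sigma_\alpha(v)=\sigma_\alpha^+(v)$. Hence $\alpha\notin E(f)$.

Next, we prove $S\subset E(f)$. Let $s\in S$ and $\beta>s$. If $s+1/n\le\beta$ and $\lambda$ is the $n$-th unit sequence, then $(\lambda,x_s)\in P_\beta$. By (2),

$$\sigma_s^+(v_s)\ge s\big(1+\tfrac1{16}\|v_s\|\big).\tag{3}$$

Let $x\in A_s$. For each $j$, put $s_j=s+1/j$ and write

$$\frac x{s_j}=\sum_n\lambda_n^jy_n+w_j+b_j,\qquad(\lambda^j,w_j)\in P_{s_j},\quad\|b_j\|\le\tfrac1{16}.$$

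By (1), for all $m$ and $j$,

$$\Big|\frac{\langle g_m,x\rangle}{s_j}-\frac12\sum_{n\ge m}\lambda_n^j\Big|\le\frac18.\tag{4}$$

Letting first $m\to\infty$ and then $j\to\infty$ gives $\limsup_m\langle g_m,x\rangle\le s/8$. Put $\mu_j=\sum_{n\ge j}\lambda_n^j$. For $j\ge m$, (4) yields

$$\frac{\mu_j}2\le\frac{\langle g_m,x\rangle}{s_j}+\frac18.$$

Letting first $j\to\infty$ and then $m\to\infty$ gives $\limsup_j\mu_j\le1/2$. The constraint $h_{s,s_j}(\lambda^j,w_j)\le1$ says that $\langle v_s,w_j\rangle\le(1+\mu_j)/2$. Since $v_s$ vanishes on every $y_n$, we conclude that

$$\langle v_s,x\rangle\le s\big(\tfrac34+\tfrac1{16}\|v_s\|\big).$$

Together with (3), this shows $\sigma_s(v_s)<\sigma_s^+(v_s)$. Hence $s\in E(f)$. ∎

We call $S\subset(0,\infty)$ *realizable* in $X$ if $S=E(f)$ for some $f\in Q_L(X)$. Combining the constructions with the estimates gives necessary and sufficient conditions.

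**Corollary 1.** *Let $X$ be nonreflexive and have a biorthogonal system of cardinality $\operatorname{dens}X$. Then:*

(i) *if $X$ is Asplund, a set $S\subset(0,\infty)$ is realizable if and only if $|S|\le\operatorname{dens}X$;*

(ii) *$(0,\infty)$ is realizable if and only if $\operatorname{dens}X^*\ge\mathfrak c$;*

(iii) *every subset of $(0,\infty)$ is realizable if and only if $\operatorname{dens}X\ge\mathfrak c$.*

PROOF. Part (i) follows from Theorems 3(ii) and 5. In (ii), necessity follows from Theorem 3(ii). Sufficiency follows from (i) if $X$ is Asplund, and from Theorem 4 otherwise. In (iii), sufficiency is Theorem 5. For necessity, apply Theorem 3(iii) to a Bernstein subset of $(0,\infty)$, which has cardinality $\mathfrak c$ and contains no Cantor set. ∎

By Theorem 2(iii), Corollary 1 applies to every nonreflexive WCG space.

**Example 2.** The spaces $\ell_\infty$ and $L^\infty[0,1]$ contain $\ell_1(\mathfrak c)$, so every subset of $(0,\infty)$ is realizable in them. The same holds for the Asplund space $c_0\oplus\ell_2(\mathbb R)$. By contrast, the realizable sets in $c_0$ are exactly the countable ones, and in $\ell_2(\mathbb R)$ only the empty set is realizable.

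## 5. Necessary and sufficient condition for countably many exceptional levels

In this section, we compare two conditions on $X$:

(A) $E(f)$ is countable for every $f\in Q_B(X)$;

(B) $X$ is reflexive or $X^*$ is separable.

**Theorem 6.** *Condition (B) implies (A). The converse holds if $X$ is separable or has an uncountable biorthogonal system, and in particular if $X$ is WCG. Under Martin's Maximum, the converse holds for every Banach space.*

PROOF. The first assertion follows from Theorem 3(i) and (ii). Suppose that (B) fails. If $X$ is separable, then it is not Asplund, and (A) fails by Theorem 4. If $X$ has an uncountable biorthogonal system, then (A) fails by Theorem 5 with $|S|=\aleph_1$. The remaining assertions follow from Theorem 2(iii) and (iv). ∎

We now show that the converse is not provable in ZFC. We use $\diamondsuit$ in the following standard equivalent form: there are sets $G_\delta\subset\delta^{<\omega}$, $\delta<\omega_1$, such that for every set $G$ of finite tuples of countable ordinals,

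$$\{\delta<\omega_1\mid G\cap\delta^{<\omega}=G_\delta\}$$

meets every closed unbounded subset of $\omega_1$. Here an ordinal is identified with the set of its predecessors. We call $G\subset\omega_1^k$ a *disjoint family* if each member has $k$ distinct entries and different members have no entry in common.

The next lemma applies Ostaszewski's method [8] to tuples.

**Lemma 3.** *Assume $\diamondsuit$. There is a locally compact Hausdorff topology on $\omega_1$ such that:*

(i) *every $\eta<\omega_1$ is an open set;*

(ii) *for each $k\ge1$ and each uncountable disjoint family $G\subset\omega_1^k$, the closure of $G$ contains $[\delta,\omega_1)^k$ for some $\delta<\omega_1$.*

PROOF. Call a limit ordinal $\delta<\omega_1$ *active* if $G_\delta$ is a disjoint family of tuples of one length $k(\delta)\ge1$, and for every $\gamma<\delta$ it has a member whose entries all exceed $\gamma$.

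By induction on $\eta\le\omega_1$, we define a locally compact Hausdorff topology on $\eta$ in which each earlier space is an open subspace. Write $\hat\eta=\eta\cup\{\infty\}$ for the one-point compactification, with $\infty$ isolated if $\eta$ is compact. We require:

$(*_\eta)$ For each active $\delta\le\eta$, the closure of $G_\delta$ in $\hat\eta^{\,k(\delta)}$ contains $([\delta,\eta)\cup\{\infty\})^{k(\delta)}$.

There is nothing to do for $\eta=0$. At a limit $\eta$, take the topology generated by the earlier ones. Every compact set then lies in some $\xi<\eta$. To check $(*_\eta)$ for $\delta<\eta$, consider a tuple and a basic neighbourhood of it. Choose $\xi\in[\delta,\eta)$ which contains the ordinal entries of the tuple and the compact sets omitted by the neighbourhoods of $\infty$, and apply $(*_\xi)$. For $\delta=\eta$, the only tuple is $(\infty,\dots,\infty)$, and it lies in the closure of $G_\delta$ because $\delta$ is active.

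We now pass from $\eta$ to $\eta+1$. If no $\delta\le\eta$ is active, let the new point $\eta$ be isolated. Otherwise, list the countably many pairs $(\delta,\zeta)$ with

$$\delta\le\eta\text{ active},\qquad\zeta\in([\delta,\eta]\cup\{\infty\})^{k(\delta)},$$

as $(\delta_n,\zeta_n)$, $n\ge1$, with each pair occurring infinitely often. Let $\zeta_n'$ be obtained from $\zeta_n$ by replacing each entry $\eta$ with $\infty$. The countable compact Hausdorff space $\hat\eta$ is metrizable and zero-dimensional. Fix a compatible metric on it and an enumeration of $\eta$.

Starting from $K_0=\emptyset$, we choose tuples $a_n$ and compact open sets $K_n,V_n\subset\eta$ as follows.

- By $(*_\eta)$, take $a_n\in G_{\delta_n}$ such that each $a_n(i)$ is within $1/n$ of $\zeta_n'(i)$, and $a_n(i)\notin K_{n-1}$ whenever $\zeta_n'(i)=\infty$.
- Take $K_n$ containing $K_{n-1}$, the entries of $a_n$, and the $n$-th point of $\eta$.
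- Take $V_n\subset K_n\setminus K_{n-1}$ such that $a_n(i)\in V_n$ if $\zeta_n(i)=\eta$, and $a_n(i)\notin V_n$ if $\zeta_n(i)=\infty$. This is possible because the entries of $a_n$ are distinct.

The set $V=\bigcup_nV_n$ is open and closed in $\eta$, since $V\cap K_n=V_1\cup\dots\cup V_n$. Give $\eta+1$ the topology of the disjoint sum of $\eta\setminus V$ and the one-point compactification $V\cup\{\eta\}$ of $V$.

Fix a pair $(\delta,\zeta)$, and let $n\to\infty$ through its occurrences. Note that each compact subset of $\eta$ lies in some $K_m$. If $\zeta(i)<\eta$, then $a_n(i)\to\zeta(i)$ by construction. If $\zeta(i)=\eta$, then $a_n(i)\in V\setminus K_{n-1}$, so $a_n(i)\to\eta$. If $\zeta(i)=\infty$, then $a_n(i)\notin V\cup K_{n-1}$, so $a_n(i)$ eventually leaves every compact subset of $\eta+1$. Thus $a_n\to\zeta$, which proves $(*_{\eta+1})$.

The resulting topology on $\omega_1$ satisfies (i). Let $G\subset\omega_1^k$ be an uncountable disjoint family. For each $\gamma<\omega_1$, some member of $G$ has all its entries above $\gamma$. Hence the limit ordinals $\delta$ such that $G$ meets $(\gamma,\delta)^k$ for every $\gamma<\delta$ form a closed unbounded set. By $\diamondsuit$, one of them satisfies $G_\delta=G\cap\delta^k$. This $\delta$ is active, and $(*_{\omega_1})$ gives (ii). ∎

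**Theorem 7.** *Under $\diamondsuit$, there is a Banach space which satisfies (A) but not (B).*

PROOF. Let $L$ be the space of Lemma 3, and let $X=C_0(L)$ be the space of continuous functions vanishing at infinity. Compact subsets of $L$ are countable, so every finite Radon measure on $L$ is concentrated on a countable set. Hence $X^*=\ell_1(\omega_1)$, and (B) fails. Let $e_\xi\in X^*$ be evaluation at $\xi$. The map $\xi\mapsto e_\xi$ is $w^*$-continuous on $L$.

Suppose that $E(f)$ is uncountable for some $f\in Q_B(X)$. By continuity, the functionals in Lemma 1 can be taken to be finite rational combinations of the $e_\xi$. So there are a rational $c$, an uncountable set $E_0\subset E(f)$, and such combinations $v_\alpha$ with

$$\sigma_\alpha(v_\alpha)<c<\sigma_\alpha^+(v_\alpha)\qquad(\alpha\in E_0).$$

The $v_\alpha$ are distinct, since $\sigma_\beta(v_\beta)<c<\sigma_\beta(v_\alpha)$ for $\alpha<\beta$ in $E_0$. Apply the $\Delta$-system lemma to their supports, and pass to an uncountable subset on which the rational coefficients are constant. We may then assume that

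$$v_\alpha=u+\sum_{i=1}^kc_ie_{a_\alpha(i)}\qquad(\alpha\in E_0),$$

where $u$, $k\ge1$ and $c_1,\dots,c_k$ do not depend on $\alpha$, and the tuples $a_\alpha$ are distinct and form a disjoint family.

Choose $q\in\mathbb R$ such that $E_0\cap(-\infty,q)$ and $E_0\cap(q,\infty)$ are both uncountable. By Lemma 3(ii), the closure of $\{a_\beta\mid\beta\in E_0,\ \beta>q\}$ contains $[\delta,\omega_1)^k$ for some $\delta<\omega_1$. Only countably many of our tuples have an entry below $\delta$, so this closure contains $a_\alpha$ for some $\alpha\in E_0$ with $\alpha<q$. Therefore $v_\alpha$ lies in the $w^*$-closure of $\{v_\beta\mid\beta\in E_0,\ \beta>q\}$.

For these $\beta$, we have $\sigma_q(v_\beta)\le\sigma_\beta(v_\beta)<c$. Since $\sigma_q$ is $w^*$-lsc, it follows that $\sigma_q(v_\alpha)\le c$. This contradicts $\sigma_q(v_\alpha)\ge\sigma_\alpha^+(v_\alpha)>c$. Hence (A) holds. ∎

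The principle $\diamondsuit$ holds in the constructible universe, and Martin's Maximum is consistent with ZFC if the existence of a supercompact cardinal is; see [6]. Theorems 6 and 7 therefore give our second main result.

**Corollary 2.** *If ZFC is consistent, then it does not prove that (A) and (B) are equivalent for all Banach spaces. If ZFC together with Martin's Maximum is consistent, then this statement is independent of ZFC.*
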